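\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\En}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\Vc}{V^{\mathrm{conv}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
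\newcommand{\z}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[1]{\langle\epsilon,#1\rangle}
\newcommand{\nrm}[1]{\|#1\|_\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Online Nonparametric Regression up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online regression with square loss, up to a constant factor, for every class of $[-1,1]$-valued functions and every horizon. The regret is the best balance, over a single scale, between fractional sequential entropy and a local sequential Rademacher complexity. Responses may range over $[-B,B]$ for any $B>1$, and the constants are universal for $B\ge2$. As a consequence, the rates of Rakhlin and Sridharan \cite{RS14} are exact for each class with entropy exponent $p\neq2$, with no logarithmic loss and no modification of the class. At $p=2$, the logarithm in their upper bound is needed for some classes and not for others.

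We also show that the optimal regret is attained, within a constant factor, by a forecaster that commits to a function in the closed convex hull of the class before it sees the covariate. The main tool behind these results is a construction that turns any low-regret forecaster into a small fractional cover.
\end{abstract}

\section{Introduction}

In online regression, a forecaster observes a covariate $x_t$, announces a prediction $\hat y_t$, and then learns the response $y_t$. Nothing is assumed about the origin of the data. After $n$ rounds, the forecaster is compared with a class $\F$ of functions through the regret
\begin{align}\label{eq:regret}
\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2 .
\end{align}
The smallest bound on \eqref{eq:regret} that can be guaranteed for all sequences is the minimax regret $V_n$. We ask how $V_n$ depends on $\F$.

The general theory is due to Rakhlin and Sridharan \cite{RS14}. They proved that sequential entropy of order $\beta^{-p}$ gives $V_n/n=O(n^{-2/(2+p)})$ for $p<2$ and $V_n/n=O(n^{-1/p})$ for $p>2$. Their lower bounds lose logarithmic factors, and for $p<2$ they apply to an enlargement of $\F$. Jia, Polyanskiy and Rakhlin \cite{JPR25} removed the enlargement by means of a gapped dimension. They obtained $V_n/n=\tilde\Omega(n^{-2/(2+p)})$ for the class itself, with responses in $[-2,2]$, again up to logarithmic factors. To our knowledge this is the best general lower bound. For special classes, such as H\"older balls, sharp lower bounds can be imported from the i.i.d. setting, and explicit optimal forecasters are known \cite{GG15}. That route fails when sequential entropy is much larger than its i.i.d. counterpart.

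Two other lines of work suggest what a sharp answer should look like. Fractional covers, introduced by Alon et al.\ \cite{ABDMNY21} and extended to real values by Block, Dagan and Rakhlin \cite{BDR21}, remove logarithmic factors from bounds on sequential Rademacher complexity. (Shao and Tao \cite{ST26} have since obtained horizon-free bounds for ordinary covers.) That complexity governs absolute loss, and it does not detect the fast rates of square loss. Separately, Mourtada \cite{Mou23} showed that the minimax log-loss regret of a subset of the Gaussian sequence model is, up to constants, the best balance between its metric entropy and its local Gaussian width. His setting has no adversarial covariates. It offers an explicit formula for the regret, Gaussian concentration, and the duality of packing and covering, and these tools do not carry over to trees.

We prove a characterization of the same kind for online regression. For every class and every $n$,
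\[
V_n\;\asymp\;\inf_{\gamma\ge0}\big\{B^2H_n(\gamma)+B\,\Rad_n(\gamma)\big\},
\]
where $H_n$ is fractional sequential entropy and $\Rad_n(\gamma)$ is the sequential Rademacher complexity of a ball of radius $\gamma$. No convexity or growth condition is required. Thus the two-level scheme of \cite{CL99}, in which one predicts optimally within small balls and aggregates across them (see also \cite{RSTsy17,FKLMS18}), gives the right order of regret for every class. We also bound $V_n$ from below in terms of entropy alone. This removes the logarithmic factors from the lower bounds of \cite{RS14,JPR25}.

The earlier lower bounds start from large entropy, extract a shattered tree, and build an adversary on it. The extraction is where the logarithms are lost. We argue in the opposite direction. We take a forecaster with small regret, feed it random responses centered at its own predictions, and show that the law of its predictions is a fractional cover.

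The characterization also has an algorithmic consequence. The forecaster of \cite{RS14} is improper, and fast rates for proper learners were obtained in \cite{DG22} for realizable data. We show that, for arbitrary responses and every class, predicting with a function from the closed convex hull of $\F$ costs only a constant factor.

\section{Background}

Throughout, $\F$ is a nonempty class of functions $\X\to[-1,1]$. Responses and predictions lie in $[-B,B]$, where $B>1$, and we write
\[
\sigma=B-1 .
\]
The value $V_n$, denoted $V_n^0$ in \cite{RS14}, is the infimum over forecasters of the supremum of \eqref{eq:regret} over sequences. Appending rounds with $y_t=f(x_t)$ cannot decrease the regret against $f$. Hence a regret bound for horizon $n$ also holds on every prefix, and $V_n$ is nonnegative and nondecreasing in $n$.

A tree $\z$ of depth $n$ is a sequence of maps $\z_t(\epsilon)=\z_t(\epsilon_1,\ldots,\epsilon_{t-1})$, where $\epsilon\in\{\pm1\}^n$ is a path. Unless stated otherwise, $\En$ is the expectation over a uniformly random path. The letter $\x$ denotes an $\X$-valued tree, and $\cT$ is the set of $[-1,1]$-valued trees of depth $n$. For a real-valued tree $\bu$, put
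\[
\ip{\bu}=\sum_{t=1}^n\epsilon_t\bu_t(\epsilon),\qquad \nrm{\bu}^2=\frac1n\sum_{t=1}^n\bu_t(\epsilon)^2 .
\]
Given $\x$, the trees that approximate $f$ along $\epsilon$ form the set
\[
U_\gamma(f,\epsilon)=\{\bv\in\cT:\nrm{f(\x)-\bv}\le\gamma\}.
\]
A sequential $\gamma$-cover \cite{RST15} is a set of trees that meets every $U_\gamma(f,\epsilon)$. The size of the smallest one, maximized over $\x$, is $\cN_2(\gamma,\F,n)$. A fractional cover replaces the set by a distribution.

\begin{definition}[\cite{ABDMNY21,BDR21}]
The \emph{fractional sequential entropy} of $\F$ at scale $\gamma\ge0$ is
\[
H_n(\gamma)=\sup_\x\,\inf_\pi\,\sup_{f\in\F,\,\epsilon}\ \log\frac1{\pi(U_\gamma(f,\epsilon))},
\]
where $\pi$ ranges over countably supported probability distributions on $\cT$.
\end{definition}

The function $H_n$ is nonincreasing and vanishes on $[1,\infty)$. The uniform distribution on a cover shows that $H_n(\gamma)\le\log\cN_2(\gamma,\F,n)$, and a grid shows that both are at most $n\log(2/\gamma)$ for $\gamma\in(0,1]$.

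Our second quantity is a sequential form of the local complexities of \cite{BBM05}.

\begin{definition}
The \emph{local sequential Rademacher complexity} of $\F$ at scale $\gamma\ge0$ is
\[
\Rad_n(\gamma)=\sup_{\x,\ \bmu\in\cT}\ \En\sup\Big(\{0\}\cup\big\{\ip{f(\x)-\bmu}:\ f\in\F,\ \nrm{f(\x)-\bmu}\le\gamma\big\}\Big).
\]
\end{definition}

The sequential fat-shattering dimension $\fat_\beta(\F)$ is the largest $d$ for which there are trees $\z,\bs$ of depth $d$ with the following property: for each $\epsilon\in\{\pm1\}^d$, some $f^\epsilon\in\F$ satisfies $\epsilon_t(f^\epsilon(\z_t(\epsilon))-\bs_t(\epsilon))\ge\beta/2$ for all $t$.

Let $\varphi_n(\beta)$ stand for $H_n(\beta)$, $\log\cN_2(\beta,\F,n)$ or $\fat_\beta(\F)$. We say that it has \emph{growth $p$} if there are $a,A,\beta_0>0$ such that, for all $n$,
\begin{align}\label{eq:growth}
\varphi_n(\beta)\le A\beta^{-p}\ \text{ for }\beta\in(0,1],\qquad \varphi_n(\beta)\ge a\beta^{-p}\ \text{ for }\beta\in[n^{-1/p},\beta_0].
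\end{align}
The second range is restricted because entropy at depth $n$ is at most $n\log(2/\beta)$. The \emph{parametric case} of dimension $d\ge1$ is
\begin{align}\label{eq:param}
a\,d\log(1/\beta)\le H_n(\beta)\le A\,d\log(1/\beta)\qquad\text{for }\beta\in(0,1/2].
\end{align}

\section{Main Results}

We state four theorems and then derive them from the lemmas of Sections~\ref{sec:chaining}, \ref{sec:lower} and \ref{sec:alg}. The lemmas are proved in the appendix.

\begin{theorem}\label{thm:main}
For every class $\F$, every $n\ge1$ and every $B>1$,
\[
\frac1{43}\inf_{\gamma\ge0}\big\{\sigma^2H_n(\gamma)+\sigma\Rad_n(\gamma)+n\gamma^2\big\}\ \le\ V_n\ \le\ 8\inf_{\gamma\ge0}\big\{B^2H_n(\gamma)+B\Rad_n(\gamma)\big\}.
\]
In particular, if $B\ge2$ and $\Psi_n$ denotes the infimum on the right, then $\Psi_n/172\le V_n\le8\Psi_n$.
\end{theorem}

The next theorem describes what entropy alone says about the regret.

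\begin{theorem}\label{thm:entropy}
For every class $\F$, every $n\ge 1$ and every $\delta>0$,
\begin{align}\label{eq:minoration}
V_n\ \ge\ \frac1{24}\min\Big\{\sigma^2H_n(\delta),\ \sigma\delta\sqrt{nH_n(\delta)},\ \sigma n\delta\Big\}.
\end{align}
Moreover, let $S_n=\sup_{\delta>0}\min\{H_n(\delta),\delta\sqrt{nH_n(\delta)},n\delta\}$. Then, for $c,C>0$ depending only on $B$,
\[
c\,S_n\le V_n\le C(1+S_n)\log(en),
\]
and the order of the logarithmic factor cannot be improved.
\end{theorem}

\begin{theorem}\label{thm:rates}
Suppose that one of $H_n(\beta)$, $\log\cN_2(\beta,\F,n)$ and $\fat_\beta(\F)$ has growth $p>0$. Then for all large $n$:
\begin{itemize}
\item If $p>2$, then $\frac1nV_n\asymp n^{-1/p}$.
\item If $p\in(0,2)$, then $\frac1nV_n\asymp n^{-2/(2+p)}$.
\item If $p=2$, then $cn^{-1/2}\le\frac1nV_n\le Cn^{-1/2}\log n$, and each of the two orders is attained by some class.
\end{itemize}
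Every class that satisfies \eqref{eq:param} at a horizon $n\ge9d$ has $\frac1nV_n\asymp\frac dn\log\frac nd$. All constants depend only on $B,p,a,A$.
\end{theorem}

Finally, let $\cK$ be the closure of the convex hull of $\F$ in the topology of pointwise convergence. Let $\Vc_n$ be the minimax regret, still against $\F$, of forecasters that choose $g_t\in\cK$ before seeing $x_t$ and predict $g_t(x_t)$. For a closed convex class these are the proper forecasters.

\begin{theorem}\label{thm:proper}
There is a universal constant $C$ such that $V_n\le\Vc_n\le C(B/\sigma)^2\,V_n$ for every $\F$, $n$ and $B>1$.
\end{theorem}

\begin{remark}
The upper bounds of Theorem~\ref{thm:rates} in terms of $\cN_2$ are those of \cite{RS14}. When $p>2$, $B\ge4$ and the hypothesis is on $\fat_\beta$, the exact rate also follows from \cite[Lemma 9]{RS14} and \cite{BDR21}. The main new content of that theorem is the matching lower bound in the range of fast rates.
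\end{remark}

\begin{remark}
Like those of \cite{RS14,JPR25}, our lower bounds use responses outside the range of $\F$. Any positive margin $\sigma$ suffices, but the constants degenerate as $\sigma\to0$, and we make no claim about $B=1$. We also make no claim of computational efficiency.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For the upper bound, combine \eqref{eq:RS} with Lemma~\ref{lem:offset} for $K=4B$, and note that $K+4\le8B$.

For the lower bound, suppose first that $V_n\ge\sigma^2/4$. Define $\gamma$ by $n\gamma^2=13V_n$. Lemma~\ref{lem:cover} with $\theta=0$ and $W=\frac{13}{12}V_n$ gives
\[
\sigma^2H_n(\gamma)\le13V_n+\sigma^2\log4\le19V_n .
\]
By \eqref{eq:local}, $\sigma\Rad_n(\gamma)\le\frac12(1+13+8)V_n=11V_n$. The three terms add up to at most $43V_n$.

Now suppose that $V_n<\sigma^2/4$. Take for $\gamma$ the diameter $\Delta$ defined in Lemma~\ref{lem:local}. By \eqref{eq:twopoint}, $\sigma\Delta\sqrt n\le4V_n<\sigma^2$, and so $n\Delta^2\le4V_n$. For any $f_0\in\F$, the single tree $f_0(\x)$ is a $\Delta$-cover, so $H_n(\Delta)=0$. By \eqref{eq:small}, $\sigma\Rad_n(\Delta)\le\frac12(1+4+16)V_n$. The three terms add up to at most $15V_n$.
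\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:entropy}}]
Let $h=H_n(\delta)$, and let $M$ be the minimum in \eqref{eq:minoration}. If $h=0$ there is nothing to prove. If $0<h<3$, then $\Delta>\delta$, and \eqref{eq:twopoint} gives $V_n\ge\frac14\min\{\sigma^2,\sigma\delta\sqrt n\}\ge M/12$.

Let $h\ge3$, and suppose that $V_n<W<M/24$ for some $W$. Define $\theta$ by $1+\theta=\max\{1,12W/(n\delta^2)\}$. Then $\theta W\le12W^2/(n\delta^2)\le\sigma^2n$, so Lemma~\ref{lem:cover} applies, and its scale is at most $\delta$. Therefore
\[
\frac h2\le h-\log4\le\max\Big\{\frac{12W}{\sigma^2},\ \frac{144W^2}{\sigma^2n\delta^2}\Big\}<\frac h2 .
\]
This contradiction proves \eqref{eq:minoration}, and with it $V_n\ge cS_n$.

For the upper bound put $S=1+S_n$. Predicting zero shows that $V_n\le B^2n$, so we may assume $S\le n$. Let $\rho=S/n$ and $\gamma=\sqrt{S/n}$. For $\delta\in[\rho,\gamma]$ we have $n\delta>S_n$, and hence
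\[
H_n(\delta)\le\max\{S,\ S^2/(n\delta^2)\}=S^2/(n\delta^2).
\]
Thus $H_n(\gamma)\le S$, and Lemma~\ref{lem:chaining} gives $\Rad_n(\gamma)\le4S+12\sqrt S+12S\log(\gamma/\rho)\le16S+6S\log n$. Now apply Theorem~\ref{thm:main}. The class $\F^+$ of Example~\ref{ex:critical} has $S_n=O(\sqrt n)$ and $V_n\ge c\sqrt n\log n$ for large $n$, so the logarithm is needed.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rates}}]
Let $\beta_n=n^{-1/(p+2)}$ if $p\le2$, and $\beta_n=n^{-1/p}$ if $p>2$. Then $\beta_n^{-p}$ is a positive power of $n$ and is at most $n$. Under any of the three hypotheses, Lemma~\ref{lem:compare} and \eqref{eq:BDR} give, for large $n$,
\[
H_n(\beta)\le C\beta^{-p}\ \text{ for all }\beta\in(0,1],\qquad H_n(\beta_n/6)\ge c\beta_n^{-p}.
\]
Apply \eqref{eq:minoration} with $\delta=\beta_n/6$. For $p\le2$ all three terms are at least $cn^{p/(p+2)}$, and for $p>2$ they are at least $cn^{1-1/p}$.

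The upper bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:chaining}. Take $\gamma=\beta_n$ and $\rho\to0$ if $p<2$, and take $\gamma=1$ and $\rho=n^{-1/p}$ if $p\ge2$. Example~\ref{ex:critical} supplies the two classes for $p=2$.

In the parametric case, define $\gamma$ by $n\gamma^2=d\log(n/d)$. Since $n\ge9d$, we have $\gamma\le1/2$ and $\frac14\log(n/d)\le\log(1/\gamma)\le\frac12\log(n/d)$. Hence $H_n(\gamma)\asymp n\gamma^2$, and \eqref{eq:minoration} gives $V_n\ge cn\gamma^2$. Lemma~\ref{lem:chaining} with $\rho\to0$ gives $\Rad_n(\gamma)\le C\gamma\sqrt{nd\log(1/\gamma)}\le Cn\gamma^2$, so $V_n\le Cn\gamma^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:proper}}]
Restricting the forecaster can only increase the value. Lemma~\ref{lem:proper} and the lower bound of Theorem~\ref{thm:main} give $\Vc_n\le134\cdot43\,(B/\sigma)^2V_n$.
\end{proof}

\subsection{Local Rademacher Complexity and Fractional Chaining}\label{sec:chaining}

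Fix a center $\bmu\in\cT$ and a real-valued tree $\bta$. The offset process of \cite{RS14}, evaluated at a tree $\bu$, is
\begin{align}\label{eq:Phi}
\Phi(\bu)=\sum_{t=1}^n\big[\epsilon_t\bta_t(\bu_t-\bmu_t)-(\bu_t-\bmu_t)^2\big]=\sum_{t=1}^n\big[(\bmu_t-y_t)^2-(\bu_t-y_t)^2\big],\qquad y_t=\bmu_t+\tfrac12\epsilon_t\bta_t .
\end{align}
Here and below, trees are evaluated along $\epsilon$. We use the following bound from \cite[Lemma 4]{RS14}:
\begin{align}\label{eq:RS}
V_n\le\sup_{\x,\ \bmu\in\cT}\En\sup_{f\in\F}\Phi(f(\x))\qquad\text{with }\bta\equiv4B .
\end{align}
The center in \cite{RS14} takes values in $[-B,B]$. Clipping it to $[-1,1]$ does not increase the squares, and it changes the linear part by a mean-zero term that is free of $f$. This gives the form above.

Our first lemma splits the offset complexity at a scale $\gamma$. It plays the role of \cite[Lemma 5]{RS14}, with the covering number replaced by its fractional version and the entropy integral replaced by $\Rad_n(\gamma)$. After these two changes the bound can be reversed.

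\begin{lemma}\label{lem:offset}
For every $K>0$, every $\x$, every $\bmu\in\cT$, every $[-K,K]$-valued tree $\bta$ and every $\gamma\ge0$,
\[
\En\sup_{f\in\F}\Phi(f(\x))\le\frac{K^2}2H_n(\gamma)+(K+4)\Rad_n(\gamma).
\]
\end{lemma}

The local term obeys a Dudley-type bound. Chaining with fractional covers appears in \cite{BDR21}. We need a localized version, which we prove by averaging at each scale in the manner of \cite{AB07}.

\begin{lemma}\label{lem:chaining}
For $0<\rho\le\gamma$,
\[
\Rad_n(\gamma)\le4\rho n+12\sqrt n\int_\rho^\gamma\sqrt{1+H_n(\delta)}\,d\delta .
\]
\end{lemma}

It remains to compare $H_n$ with the more familiar complexities. The multi-scale bound of Block, Dagan and Rakhlin \cite[Section 4]{BDR21} states that, for universal $c,C>0$,
\begin{align}\label{eq:BDR}
H_n(\beta)\le C\sum_{i\ge1}i\cdot\fat_{c2^i\beta}(\F).
\end{align}
They consider $[0,1]$-valued classes and general measures on trees. Rescaling the class and rounding the trees to a grid affects only the constants. We use \eqref{eq:BDR} only in Theorem~\ref{thm:rates}, under the hypothesis on $\fat_\beta$. The next lemma bounds $H_n$ from below.

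\begin{lemma}\label{lem:compare}
For $\beta\in(0,1]$, we have $H_n(\beta)\ge\log\cN_2(3\beta,\F,n)-\log\big(1+n\log(4/\beta)\big)$. For $\beta>0$, we have $H_n(\beta/6)\ge\frac18\min\{\fat_\beta(\F),n\}$.
\end{lemma}

\begin{remark}
Theorem~\ref{thm:main} holds for ordinary covering numbers up to an additive logarithm. With constants depending on $B$,
\[
cV_n\le\inf_{\gamma\ge0}\big\{\log\cN_2(\gamma,\F,n)+\Rad_n(\gamma)\big\}\le C\big(V_n+\log(en)\big).
\]
For the second inequality, apply Lemma~\ref{lem:cover} with $\theta=0$ and $W=V_n+1$. Then use Lemma~\ref{lem:compare} and \eqref{eq:local} to bound the two terms at three times the resulting scale.
\end{remark}

\section{Further Examples}

The first example shows that the growth of entropy does not determine the regret. The second describes a family of classes for which entropy always does.

\begin{example}[The critical exponent]\label{ex:critical}
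Let $\X=\{1,2,3,4\}^{\mathbb N}$. For $k\ge1$, let $\G_k$ consist of the $2^{4^k}$ functions with values $\pm2^{-k}$ that depend only on the first $k$ letters. Put
\[
\F^\cup=\bigcup_{k\ge1}\G_k,\qquad \F^+=\Big\{\sum_{k\ge1}g_k:\ g_k\in\G_k\Big\}.
\]
Replacing the levels above $k$ by zero gives a uniform $2^{-k}$-cover of either class, of size $\exp(O(4^k))$. Both classes shatter $4^k$ points at scale $2^{1-k}$. By Lemma~\ref{lem:compare}, all three complexities have growth $2$ for both classes.

For $\F^\cup$, give $g\in\G_k$ the weight $\pi(g)=2^{-k-4^k}$. Set $\lambda_k=4^k/\sqrt n$ and $Z_g=\lambda_k\ip{g(\x)}-\lambda_k^2n4^{-k}/2$. By \eqref{eq:mgf}, the sum $\Lambda=\sum_g\pi(g)e^{Z_g}$ has mean at most one. Since $Z_g\le\log(1/\pi(g))+\Lambda$, every $g\in\F^\cup$ satisfies
\[
\ip{g(\x)}\le\sqrt n\,\big(\tfrac12+\tfrac54\log2+\tfrac14\Lambda\big).
\]
Dropping the squares in \eqref{eq:RS}, we get $V_n\le8B\sqrt n$.

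For $\F^+$, let $n=16^\ell$, and let $x_1,\ldots,x_n$ have distinct prefixes of length $2\ell$. For $k\notin(\ell,2\ell]$ fix $g_k\equiv2^{-k}$, and let $\bmu$ be the sum of these constants. For $k\in(\ell,2\ell]$, give $g_k$ on each prefix of length $k$ the sign of the sum of the corresponding $\epsilon_t$, breaking ties arbitrarily. By Khinchine's inequality,
\[
\En\ip{g_k(\x)}\ge2^{-k}4^k\sqrt{n4^{-k}/2}=\sqrt{n/2}.
\]
The function $f=\sum_kg_k$ satisfies $n\nrm{f(\x)-\bmu}^2\le n4^{-\ell}=\sqrt n$. So \eqref{eq:offsetlower} gives $V_n\ge(\sqrt2\sigma\ell-1)\sqrt n$. By monotonicity, $V_n\ge c\sqrt n\log n$ for all large $n$.
\end{example}

\begin{example}[Binary classes]
Let $\F\subseteq\{\pm1\}^\X$ contain at least two functions. Then, with constants depending only on $B$,
\[
V_n\asymp\inf_{\gamma\ge0}\{H_n(\gamma)+n\gamma^2\}.
\]
Indeed, let $\bar\bmu$ round $\bmu$ to the nearest sign. At every node, $|f(\x_t)-\bar\bmu_t|\le2(f(\x_t)-\bmu_t)^2$ and $|\bar\bmu_t-\bmu_t|\le|f(\x_t)-\bmu_t|$. Together with \eqref{eq:stop}, this gives $\Rad_n(\gamma)\le2n\gamma^2+\gamma\sqrt n\le3n\gamma^2+1$. The additive constant is harmless, because $H_n(1/3)\ge1/8$ by Lemma~\ref{lem:compare}, so the infimum is at least $1/9$. The claim now follows from Theorem~\ref{thm:main}.
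\end{example}

\section{Lower Bounds}\label{sec:lower}

The following lemma is the central step of the paper. It converts a regret bound into an entropy bound.

\begin{lemma}\label{lem:cover}
Let $W>V_n$, and let $\theta\ge0$ satisfy $\theta W\le\sigma^2n$. Then
\[
H_n\left(\sqrt{\frac{12W}{(1+\theta)n}}\,\right)\le\frac{12(1+\theta)W}{\sigma^2}+\log4 .
\]
\end{lemma}

To see the idea, run a good forecaster on random responses whose mean is its own prediction. This experiment does not involve any $f\in\F$. Compare it with the experiment in which the mean is $f(x_t)$. In the second experiment, the expected regret against $f$ is the expected squared distance between the predictions and $f$. The same quantity bounds the relative entropy between the two experiments, up to a factor $\sigma^{-2}$. So the first experiment also comes close to $f$, with probability $\exp(-O(1+W/\sigma^2))$. This is the case $\theta=0$.

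To reach finer scales, we move the mean past $f(x_t)$ by $\theta$ times the forecaster's error. Since responses are bounded, this is impossible when the error is large. In that case we present the same covariate again, and the regret bound limits the number of repetitions.

Simulating a learner on invented labels in order to produce experts goes back to \cite{BPS09}. The link between relative entropy and covering is classical in the i.i.d. setting \cite{HO97,YB99}.

The second lemma bounds the local term. Its first inequality is the lower bound of \cite[Lemma 4]{RS14}, adapted to our ranges.

\begin{lemma}\label{lem:local}
Let $\Delta=\sup\{|f(x)-f'(x)|:f,f'\in\F,\ x\in\X\}$. For every $\x$, every $\bmu\in\cT$ and every $\gamma\ge0$,
\begin{align}
V_n&\ge\En\sup_{f\in\F}\big[2\sigma\ip{f(\x)-\bmu}-n\nrm{f(\x)-\bmu}^2\big],\label{eq:offsetlower}\\
2\sigma\Rad_n(\gamma)&\le V_n+n\gamma^2+2\sigma^2,\label{eq:local}\\
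2\sigma\Rad_n(\Delta)&\le V_n+n\Delta^2+4\sigma\Delta\sqrt n,\label{eq:small}\\
V_n&\ge\tfrac14\min\{\sigma^2,\ \sigma\Delta\sqrt n\}.\label{eq:twopoint}
\end{align}
\end{lemma}

\section{Relaxations and Algorithms}\label{sec:alg}

Lemma~\ref{lem:offset} rests on a forecaster for a single ball, which we obtain by the relaxation method of \cite{RSS12}. Its regret bound holds on every path, and this takes the place of a concentration inequality for the local supremum.

Suppose that responses lie in $[-L,L]$ and that each $x_t$ comes with a hint $v_t\in[-1,1]$. Write $a_t$ for the prediction, and put $g_t=2(y_t-a_t)$ and $G=2(L+1)$. Let $\mathcal C(x_{1:n},v_{1:n})\subseteq[-1,1]^n$ consist of $v_{1:n}$ and of all vectors $(f(x_1),\ldots,f(x_n))$, $f\in\F$, within Euclidean distance $\gamma\sqrt n$ of $v_{1:n}$. With $\omega_t=(x_t,v_t,g_t)$, define
\begin{align*}
\Rel(\omega_{1:n})&=\sup_{u\in\mathcal C(x_{1:n},v_{1:n})}\sum_{t=1}^ng_t(u_t-v_t),\\
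\Rel(\omega_{1:t-1})&=\sup_{x\in\X,\ v\in[-1,1]}\En_{\epsilon_t}\Rel\big(\omega_{1:t-1},(x,v,G\epsilon_t)\big).
\end{align*}

\begin{lemma}\label{lem:ball}
The forecast
\[
a_t=v_t+\frac{\Rel\big(\omega_{1:t-1},(x_t,v_t,G)\big)-\Rel\big(\omega_{1:t-1},(x_t,v_t,-G)\big)}{2G}
\]
lies in $[-1,1]$. On every sequence, and for every $f\in\F$ with $\sum_t(f(x_t)-v_t)^2\le n\gamma^2$,
\[
\sum_{t=1}^n(a_t-y_t)^2-\sum_{t=1}^n(f(x_t)-y_t)^2\le2(L+1)\Rad_n(\gamma).
\]
\end{lemma}

\subsection{Predicting from the convex hull}

When the forecaster must commit before seeing $x_t$, the covariates have to be symmetrized together with the responses, as in the i.i.d. analysis of \cite{LRS15}. The negative quadratic term then survives only on the rounds with $\epsilon_t=1$. A fractional cover at a single scale shows that these rounds carry a fixed share of the full quadratic term, up to an error of order $H_n(\gamma)+n\gamma^2$.

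\begin{lemma}\label{lem:proper}
For every $\gamma\ge0$, we have $\Vc_n\le134B^2H_n(\gamma)+9B\Rad_n(\gamma)+2n\gamma^2$.
\end{lemma}

The term $n\gamma^2$ was kept in the lower bound of Theorem~\ref{thm:main} in order to absorb this error.

\begin{thebibliography}{99}
\small
\bibitem{ABDMNY21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.
\bibitem{AB07} J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem{BBM05} P.~Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BDR21} A.~Block, Y.~Dagan, and A.~Rakhlin. Majorizing measures, sequential complexities, and online learning. In \emph{COLT}, 2021. arXiv:2102.01729.
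\bibitem{CL99} N.~Cesa-Bianchi and G.~Lugosi. Minimax regret under log loss for general classes of experts. In \emph{COLT}, 1999.
\bibitem{DG22} C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In \emph{STOC}, 2022.
\bibitem{Fan53} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.
\bibitem{FKLMS18} D.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: the importance of being improper. In \emph{COLT}, 2018.
\bibitem{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
\bibitem{HO97} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25, 1997.
\bibitem{JPR25} Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.
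\bibitem{LRS15} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{Mou23} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.
\bibitem{RS14} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. In \emph{COLT}, 2014. Numbering follows arXiv:1402.2594.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.
\bibitem{RSTsy17} A.~Rakhlin, K.~Sridharan, and A.~Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23, 2017.
\bibitem{ST26} S.~Shao and D.~Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.
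\bibitem{YB99} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
\end{thebibliography}

\appendix
\section{Proofs}

We use three standard facts. First, conditioning on one sign at a time and using $\cosh u\le e^{u^2/2}$ shows that every real-valued tree $\bw$ satisfies
\begin{align}\label{eq:mgf}
\En\exp\Big(\ip{\bw}-\frac n2\nrm{\bw}^2\Big)\le1 .
\end{align}
If $|\bta_t|\le K$, the choice $\bw_t=2K^{-2}\bta_t(\bu_t-\bmu_t)$ gives, for every tree $\bu$,
\begin{align}\label{eq:mgfPhi}
\En\exp\big(2\Phi(\bu)/K^2\big)\le1 .
\end{align}

Second, let $\pi$ be a countably supported distribution, and let $Z_v$ be uniformly bounded functions of $\epsilon$ with $\En e^{Z_v}\le1$. Then $\Lambda=\sum_v\pi(v)e^{Z_v}$ satisfies $\En\Lambda\le1$ and $\En\log\Lambda\le0$. By Jensen's inequality, on every path and for every set $U$ with $\pi(U)\ge e^{-h}$,
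\begin{align}\label{eq:max}
\sum_{v\in U}\frac{\pi(v)}{\pi(U)}Z_v\le h+\log\Lambda .
\end{align}

Third, for every tree $\bw$ and every $\gamma\ge0$,
\begin{align}\label{eq:stop}
\En\big[\,|\ip{\bw}|\cdot\ind{\nrm{\bw}\le\gamma}\big]\le\gamma\sqrt n .
\end{align}
Indeed, the tree $\bw'_t=\bw_t\ind{\sum_{s\le t}\bw_s^2\le n\gamma^2}$ agrees with $\bw$ on the event in question, and $\En\ip{\bw'}^2\le n\gamma^2$.

Given $\x$ and $h>H_n(\gamma)$, there is a distribution $\pi$ with $\pi(U_\gamma(f,\epsilon))\ge e^{-h}$ for all $f$ and $\epsilon$. We call it a fractional $\gamma$-cover of cost $h$. When $H_n(\gamma)=\infty$, the upper bounds below are trivial.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ball}}]
Unfolding the recursion shows that $\Rel(\emptyset)=G\,\Rad_n(\gamma)$. For each $t$, the function $g_t\mapsto\Rel(\omega_{1:n})+g_tv_t$ is a supremum of affine functions with slopes in $[-1,1]$, because $\mathcal C$ does not depend on $g_{1:n}$. It is therefore convex and $1$-Lipschitz. Averages and suprema over the later rounds preserve both properties.

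Put $\phi(g)=\Rel(\omega_{1:t-1},(x_t,v_t,g))$. We have shown that $\phi(g)+gv_t$ is convex and $1$-Lipschitz. The forecast $a_t$ is the slope of its chord over $[-G,G]$, so $|a_t|\le1$ and $|g_t|\le G$. The convex function $\phi(g)-g(a_t-v_t)$ equals $\frac12(\phi(G)+\phi(-G))$ at both ends of $[-G,G]$. Hence
\[
\Rel(\omega_{1:t})-g_t(a_t-v_t)\le\tfrac12\big(\phi(G)+\phi(-G)\big)\le\Rel(\omega_{1:t-1}).
\]
For $f$ as in the statement, convexity of the loss and summation over $t$ give
\[
\sum_t\big[(a_t-y_t)^2-(f(x_t)-y_t)^2\big]\le\sum_tg_t(f(x_t)-a_t)\le\Rel(\omega_{1:n})-\sum_tg_t(a_t-v_t)\le G\,\Rad_n(\gamma).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:offset}}]
Let $\pi$ be a fractional $\gamma$-cover of cost $h$. For each $\bv$ in its support, run the forecaster of Lemma~\ref{lem:ball} with $L=1+K/2$. Use the covariates $\x_t(\epsilon)$, the hints $\bv_t(\epsilon)$, and the responses $y_t$ of \eqref{eq:Phi}. The $t$-th prediction depends only on $\epsilon_{1:t-1}$, so the predictions form a tree $\ba^{\bv}\in\cT$. By \eqref{eq:Phi} and Lemma~\ref{lem:ball},
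\[
\Phi(f(\x))\le\Phi(\ba^{\bv})+(K+4)\Rad_n(\gamma)\qquad\text{whenever }\bv\in U_\gamma(f,\epsilon).
\]
Average this over $U_\gamma(f,\epsilon)$. By \eqref{eq:mgfPhi}, we may apply \eqref{eq:max} to $Z_{\bv}=2\Phi(\ba^{\bv})/K^2$, and we obtain
\[
\sup_{f\in\F}\Phi(f(\x))\le\frac{K^2}2(h+\log\Lambda)+(K+4)\Rad_n(\gamma).
\]
Take expectations and let $h$ decrease to $H_n(\gamma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chaining}}]
Fix $\x$, $\bmu\in\cT$ and $\tau>0$. Let $\delta_j=2^{-j}\gamma$, and let $J\ge0$ be the least integer with $\delta_J\le4\rho$. For $1\le j\le J$, let $\pi_j$ be a fractional $\delta_j$-cover of cost $h_j=H_n(\delta_j)+\tau$. Let $\pi_0$ be the point mass at $\bmu$.

Consider $f$ and $\epsilon$ with $\nrm{f(\x)-\bmu}\le\gamma$. Write $U_j=U_{\delta_j}(f,\epsilon)$, so that $\bmu\in U_0$. Let $m_j$ be the mean of $\ip{\bv}$ when $\bv$ is drawn from $\pi_j$ conditioned on $U_j$. By the Cauchy--Schwarz inequality, $\ip{f(\x)}-m_J\le n\delta_J$. Therefore
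\[
\ip{f(\x)-\bmu}\le4\rho n+\sum_{j=1}^J(m_j-m_{j-1}).
\]
The set $U_j\times U_{j-1}$ has mass at least $e^{-2h_j}$ under $\pi_j\otimes\pi_{j-1}$, and its elements $(\bv,\bw)$ satisfy $\nrm{\bv-\bw}\le3\delta_j$. For $\lambda_j>0$, apply \eqref{eq:max} to
\[
Z_{\bv,\bw}=\lambda_j\ip{\bv-\bw}-\tfrac12\lambda_j^2n\nrm{\bv-\bw}^2 .
\]
Writing $\Lambda_j$ for the corresponding sum and using $\log\Lambda_j\le\Lambda_j$, we get
\[
m_j-m_{j-1}\le\frac92\lambda_jn\delta_j^2+\frac{2h_j+\Lambda_j}{\lambda_j}.
\]
The right side is nonnegative and does not depend on $f$, so the resulting bound also covers the value $0$ in the definition of $\Rad_n$. For the best $\lambda_j$, its expectation is at most $3\delta_j\sqrt{2n(2h_j+1)}\le6\delta_j\sqrt{n(1+h_j)}$. Letting $\tau\to0$ yields
\[
\Rad_n(\gamma)\le4\rho n+12\sqrt n\sum_{j=1}^J(\delta_j-\delta_{j+1})\sqrt{1+H_n(\delta_j)} .
\]
If $J\ge1$, then $\delta_{J+1}>\rho$. Since $H_n$ is nonincreasing, the sum is at most the stated integral.
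\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Fix $\x$ and a fractional $\beta$-cover $\pi$ of cost $h$. Partition $[-1,1]^n$ into at most $(2/\beta)^n$ cubes of side at most $2\beta$. For each path, and each cube that contains the values of some $f\in\F$ along that path, select one such $f$. This gives at most $(4/\beta)^n$ pairs $(f,\epsilon)$.

Draw $\lfloor e^hn\log(4/\beta)\rfloor+1$ independent trees from $\pi$. They miss a given set $U_\beta(f,\epsilon)$ with probability less than $(4/\beta)^{-n}$. So some outcome meets all the selected sets, and by the triangle inequality it is a $3\beta$-cover. Its size is at most $e^h(1+n\log(4/\beta))$, which proves the first claim.

For the second claim, let $d=\min\{\fat_\beta(\F),n\}$ and assume $d\ge1$. Take a $\beta$-shattered tree $\z$ of depth $d$ with witness $\bs$. Let $k=\lfloor n/d\rfloor$, so that $kd\ge n/2$, and put $\tilde\epsilon_i=\epsilon_{ik}$. On the block $(i-1)k<t\le ik$, set $\x_t(\epsilon)=\z_i(\tilde\epsilon)$. Define $\x_t$ arbitrarily for $t>kd$.

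Fix $\bv\in\cT$, and let $w_i$ be the average of $\bv_t(\epsilon)$ over block $i$. Both $w_i$ and $\bs_i(\tilde\epsilon)$ are determined by $\epsilon_{1:ik-1}$. Hence the event $\tilde\epsilon_i(w_i-\bs_i(\tilde\epsilon))\le0$ has conditional probability at least $1/2$. On this event, block $i$ contributes at least $k\beta^2/4$ to $n\nrm{f^{\tilde\epsilon}(\x)-\bv}^2$.

By the Azuma--Hoeffding inequality, with probability at least $1-e^{-d/8}$, at least $d/4$ of these events occur. Then $\nrm{f^{\tilde\epsilon}(\x)-\bv}^2\ge\beta^2/32>(\beta/6)^2$. Averaging over $\bv$, we find that every $\pi$ satisfies $\En\,\pi(U_{\beta/6}(f^{\tilde\epsilon},\epsilon))\le e^{-d/8}$. The same bound must hold on some path.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
Take a forecaster with regret at most $W$ at horizon $n$, and restart it every $n$ rounds. Its guarantee holds on prefixes. So for every sequence of any length $T$ and every $f\in\F$,
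\begin{align}\label{eq:anytime}
\sum_{s=1}^T\big[(\hat y_s-y_s)^2-(f(x_s)-y_s)^2\big]\le W\Big(1+\frac Tn\Big).
\end{align}

\emph{The cover.} Fix $\x$. Along a path $\epsilon$, we simulate one run of this forecaster, divided into $n$ stages. Stage $t$ repeats the following \emph{trial} until the coin shows heads.
\begin{enumerate}
\item Present $\x_t(\epsilon)$ and receive a prediction $\hat y$. Let $m$ be $\hat y$ clipped to $[-1,1]$.
\item Draw $y\in\{-B,B\}$ with mean $m$, and reveal it to the forecaster.
\item Toss an independent fair coin. On heads, set $\bv_t(\epsilon)=m$ and end the stage.
\end{enumerate}
Use the same sequence of independent random seeds for all paths. Almost surely all stages end. For fixed seeds, $\bv_t(\epsilon)$ depends on $\epsilon$ only through $\x_1(\epsilon),\ldots,\x_t(\epsilon)$, and hence only through $\epsilon_{1:t-1}$. Thus $\bv$ is a random element of $\cT$. Each of its finitely many labels is determined by a finite string of responses and coins, so its law $\pi$ is countably supported.

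\emph{A change of measure.} Fix $f$ and $\epsilon$. Let $Q$ be the law of the string of responses and coins along $\epsilon$. Number the trials consecutively across stages, and let $x_s,\hat y_s,m_s$ be the values in trial $s$. Put
\[
e_s=|f(x_s)-\hat y_s|,\qquad b_s=\min\{\theta e_s,\sigma\},\qquad q_s=f(x_s)+b_s\,\sign(f(x_s)-\hat y_s).
\]
These quantities are determined by the earlier trials, and $|q_s|\le1+\sigma=B$. Call trial $s$ \emph{saturated} if $\theta e_s>\sigma$.

Define a second law $P$ by changing the simulation in two ways. The response $y_s\in\{-B,B\}$ has mean $q_s$, and in a saturated trial the coin always shows tails. Under $P$, the $s$-th summand of \eqref{eq:anytime} has conditional mean
\[
r_s=(\hat y_s-q_s)^2-(f(x_s)-q_s)^2=(e_s+b_s)^2-b_s^2=e_s^2+2e_sb_s\ge0 .
\]
In particular,
\begin{align}\label{eq:two}
r_s=(1+2\theta)e_s^2\ \text{ in an unsaturated trial},\qquad \frac{\theta r_s}{2\sigma^2}\ge1\ \text{ in a saturated trial}.
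\end{align}

\emph{The number of trials.} Let $T\le\infty$ be the total number of trials, and let $D_k=\En_P\sum_{s\le T\wedge k}r_s$, which is finite. An unsaturated trial produces heads with conditional probability $1/2$, and at most $n$ heads occur. So the expected number of unsaturated trials is at most $2n$. By \eqref{eq:two},
\[
\En_P[T\wedge k]\le2n+\frac{\theta D_k}{2\sigma^2}.
\]
The event $\{s\le T\}$ is determined before trial $s$. Hence $D_k$ is the expectation of the left side of \eqref{eq:anytime} after $T\wedge k$ rounds. Using $\theta W\le\sigma^2n$, we get
\[
D_k\le3W+\frac{\theta W}{2\sigma^2n}D_k\le3W+\frac{D_k}2 .
\]
Letting $k\to\infty$, we conclude that
\begin{align}\label{eq:D}
D:=\En_P\sum_{s\le T}r_s\le6W\qquad\text{and}\qquad\En_PT<\infty .
\end{align}
Thus both $P$ and $Q$ are distributions on finite strings.

\emph{Relative entropy.} The relative entropy between the laws on $\{-B,B\}$ with means $q_s$ and $m_s$ is at most their $\chi^2$-divergence, which is
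\[
\frac{(q_s-m_s)^2}{B^2-m_s^2}\le\frac{(e_s+b_s)^2}{\sigma^2}=\frac{r_s+b_s^2}{\sigma^2}\le\Big(1+\frac\theta2\Big)\frac{r_s}{\sigma^2}.
\]
Here we used $|f(x_s)-m_s|\le e_s$, $B^2-1\ge\sigma^2$ and $b_s^2\le\theta e_sb_s\le\theta r_s/2$. The coin contributes nothing in an unsaturated trial. In a saturated trial it contributes $\log2$, which is at most $\theta r_s/(2\sigma^2)$ by \eqref{eq:two}.

Every outcome of a trial has conditional $Q$-probability at least $\sigma/(4B)$. So the log-likelihood ratio of a trial has uniformly bounded conditional absolute mean under $P$. Since $\En_PT<\infty$, the chain rule applies and gives
\begin{align}\label{eq:KL}
\KL(P\,\|\,Q)\le\frac{(1+\theta)D}{\sigma^2}\le\frac{6(1+\theta)W}{\sigma^2}.
\end{align}

\emph{Accuracy.} Under $P$, the last trial $s$ of stage $t$ is unsaturated, and $|f(\x_t(\epsilon))-\bv_t(\epsilon)|\le e_s$. Define $\delta$ by $n\delta^2=12W/(1+\theta)$. By \eqref{eq:two} and \eqref{eq:D},
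\[
\En_P\,n\nrm{f(\x)-\bv}^2\le\frac D{1+2\theta}\le\frac{n\delta^2}2 .
\]
By Markov's inequality, the event $E=\{\nrm{f(\x)-\bv}\le\delta\}$ has $P(E)\ge1/2$. The data processing inequality gives
\[
\KL(P\,\|\,Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\]
Since $Q(E)=\pi(U_\delta(f,\epsilon))$, it follows from \eqref{eq:KL} that
\[
\log\frac1{\pi(U_\delta(f,\epsilon))}\le\frac{12(1+\theta)W}{\sigma^2}+\log4 .
\]
The distribution $\pi$ does not depend on $f$ or $\epsilon$, and $\x$ was arbitrary. This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:local}}]
Take $\bta\equiv2\sigma$ in \eqref{eq:Phi}, so that $y_t=\bmu_t+\sigma\epsilon_t\in[-B,B]$. Let $W>V_n$, and run a forecaster with regret at most $W$ on the data $(\x_t(\epsilon),y_t)$. Its predictions form a tree $\ba$, and on every path
\begin{align}\label{eq:pathwise}
\sup_{f\in\F}\Phi(f(\x))\le W+\Phi(\ba).
\end{align}
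Since $\En\Phi(\ba)\le0$, letting $W$ decrease to $V_n$ gives \eqref{eq:offsetlower}.

If $\nrm{f(\x)-\bmu}\le\gamma$, then \eqref{eq:pathwise} implies
\[
2\sigma\ip{f(\x)-\bmu}\le W+n\gamma^2+2\sigma^2\exp\big(\Phi(\ba)/(2\sigma^2)\big).
\]
The right side is nonnegative, and the exponential has mean at most one by \eqref{eq:mgfPhi}. This proves \eqref{eq:local}.

For \eqref{eq:small}, fix $f_0\in\F$. If $\nrm{f(\x)-\bmu}\le\Delta$ for some $f\in\F$, then $\nrm{f_0(\x)-\bmu}\le2\Delta$. So the inner supremum in the definition of $\Rad_n(\Delta)$ is at most
\[
\sup_{f\in\F}\ip{f(\x)-f_0(\x)}+|\ip{f_0(\x)-\bmu}|\cdot\ind{\nrm{f_0(\x)-\bmu}\le2\Delta},
\]
where both terms are nonnegative. The first has mean at most $(V_n+n\Delta^2)/(2\sigma)$, by \eqref{eq:offsetlower} with center $f_0(\x)$. The second has mean at most $2\Delta\sqrt n$, by \eqref{eq:stop}.

For \eqref{eq:twopoint}, we may assume $\Delta>0$. Take $x\in\X$ and $f,f'\in\F$ with $D=f(x)-f'(x)>0$. If $D>\sigma$, then one round with response $f(x)$ or $f'(x)$ shows that $V_n\ge V_1\ge D^2/4\ge\sigma^2/4$. Otherwise let $k=\min\{n,\lfloor\sigma^2/D^2\rfloor\}\ge1$, so that
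\[
\min\{\sigma,D\sqrt n\}/\sqrt2\le D\sqrt k\le\sigma .
\]
Apply \eqref{eq:offsetlower} at horizon $k$, with the constant covariate $x$ and the center $(f(x)+f'(x))/2$. By Khinchine's inequality,
\[
V_n\ge V_k\ge\sigma D\sqrt{\frac k2}-\frac{kD^2}4\ge\Big(\frac1{\sqrt2}-\frac14\Big)\sigma D\sqrt k\ge\frac14\min\{\sigma^2,\sigma D\sqrt n\}.
\]
Taking the supremum over $x,f,f'$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:proper}}]
\emph{Duality.} Write $z=(x,y)$ and $\ell(g,z)=(g(x)-y)^2$. We have $\Vc_n=M_0$, where $M_n(z_{1:n})=-\inf_{f\in\F}\sum_t\ell(f,z_t)$ and
\[
M_{t-1}(z_{1:t-1})=\inf_{g\in\cK}\sup_{z_t}\big[\ell(g,z_t)+M_t(z_{1:t})\big]=\sup_{p_t}\min_{g\in\cK}\En_{z_t\sim p_t}\big[\ell(g,z_t)+M_t(z_{1:t})\big].
\]
Here $p_t$ ranges over finitely supported distributions on $\X\times[-B,B]$. The second equality is the minimax theorem of \cite{Fan53}. It applies because $\cK$ is convex and compact by Tychonoff's theorem, and the payoff is finite, continuous and convex in $g$, and linear in $p_t$.

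Fix $\tau>0$, and choose each $p_t=p_t(\cdot\mid z_{1:t-1})$ within $\tau/n$ of the supremum. Let $g_t$ minimize $\En_{p_t}\ell(g,z)$ over $\cK$. Put $\xi_t(z)=y-g_t(x)$ and $\psi_t^f(z)=f(x)-g_t(x)$. For the process $z_t\sim p_t$,
\begin{align}\label{eq:dual}
\Vc_n-\tau\le\En\sup_{f\in\F}\sum_{t=1}^n\big[2(\xi_t\psi_t^f)(z_t)-\psi_t^f(z_t)^2\big].
\end{align}
The segment from $g_t$ to $f$ lies in $\cK$. So optimality of $g_t$ gives $\En_{p_t}[\xi_t\psi_t^f]\le0$ for every $f\in\F$.

\emph{Symmetrization.} Realize the process from independent uniform seeds $\zeta_t^+,\zeta_t^-$ and independent signs $\epsilon_t$. Given $z_{1:t-1}$, apply one and the same sampling map for $p_t$ to $\zeta_t^\pm$, obtaining $z_t^\pm$. Set $z_t=z_t^{\epsilon_t}$ and $z_t'=z_t^{-\epsilon_t}$. Conditionally on $z_{1:n}$, the point $z_t'$ has law $p_t$. By Jensen's inequality, adding $-2(\xi_t\psi_t^f)(z_t')$ to each summand in \eqref{eq:dual} does not decrease the right side. The new summand equals
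\[
\Big[2\epsilon_t(\xi_t\psi_t^f)(z_t^+)-\ind{\epsilon_t=1}\psi_t^f(z_t^+)^2\Big]+\Big[-2\epsilon_t(\xi_t\psi_t^f)(z_t^-)-\ind{\epsilon_t=-1}\psi_t^f(z_t^-)^2\Big].
\]
Once the seeds are fixed, $z_t^\pm$ and $g_t$ are functions of $\epsilon_{1:t-1}$. Split the supremum between the two brackets, and reverse all signs in the second. Letting $\tau\to0$, we obtain
\begin{align}\label{eq:sym}
\Vc_n\le2\sup_{\x,\bmu,\bxi}\En\sup_{f\in\F}\sum_{t=1}^n\Big[2\epsilon_t\bxi_t(f(\x_t)-\bmu_t)-\ind{\epsilon_t=1}(f(\x_t)-\bmu_t)^2\Big],
\end{align}
where $\bmu\in\cT$ and $\bxi$ is a $[-2B,2B]$-valued tree.

\emph{The two terms.} With $\bta=16\bxi$, the sum in \eqref{eq:sym} equals $\frac18\Phi(f(\x))+\Gamma(f)$, where
\[
\Gamma(f)=\sum_{t=1}^n\Big(\frac18-\ind{\epsilon_t=1}\Big)(f(\x_t)-\bmu_t)^2 .
\]
Lemma~\ref{lem:offset} with $K=32B$ gives
\[
\tfrac18\,\En\sup_{f\in\F}\Phi(f(\x))\le64B^2H_n(\gamma)+\tfrac92B\Rad_n(\gamma).
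\]
To bound $\Gamma$, let $\pi$ be a fractional $\gamma$-cover of cost $h$. For $\bv\in U_\gamma(f,\epsilon)$, write $f(\x_t)-\bmu_t=u_t+\bw_t$, where $u_t=f(\x_t)-\bv_t$ and $\bw=\bv-\bmu$. The inequalities $\frac12w^2-u^2\le(u+w)^2\le2u^2+2w^2$ show that the $t$-th summand of $\Gamma(f)$ is at most $u_t^2+\frac14\bw_t^2$ if $\epsilon_t=-1$, and at most $u_t^2-\frac7{16}\bw_t^2$ if $\epsilon_t=1$. Therefore
\[
\Gamma(f)\le n\gamma^2+3Z_{\bv},\qquad Z_{\bv}=-\sum_{t=1}^n\Big(\frac{11}{96}\epsilon_t+\frac1{32}\Big)\bw_t^2 .
\]
Since $\bw_t^2\le4$, we have $\frac12(\frac{11}{96})^2\bw_t^4\le\frac1{32}\bw_t^2$, and \eqref{eq:mgf} gives $\En e^{Z_{\bv}}\le1$ for every $\bv\in\cT$. Averaging over $U_\gamma(f,\epsilon)$ and applying \eqref{eq:max}, we get $\En\sup_f\Gamma(f)\le n\gamma^2+3h$.

Let $h$ decrease to $H_n(\gamma)$, and insert both bounds into \eqref{eq:sym}. Since $B>1$, the result is at most $134B^2H_n(\gamma)+9B\Rad_n(\gamma)+2n\gamma^2$.
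\end{proof}

\end{document}
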